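# The 98% Bound Is Tight for Integer-Ratio Lot-Sizing Policies on General Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider lot sizing on an acyclic network with constant demand, instantaneous production and no backlogging. Roundy proved that some power-of-two policy, with a freely chosen base period, costs at most $\rho=1/(\sqrt2\ln2)\approx1.0201$ times the optimum. We show that no other choice of integer ratios improves this worst-case guarantee. For every $\varepsilon>0$ there is a network on which every integer-ratio policy, nested or not, costs at least $\rho-\varepsilon$ times as much as a nested dynamic policy. We also study nested policies in which each product repeats a cycle of at most $k$ orders and the cycle lengths are themselves nested. For large $k$, their worst-case relative loss against the best nested policy lies between $\Omega(1/(\log k\log\log k))$ and $2/\ln k$.

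## 1 Introduction

We study how much is lost by restricting attention to simple policies in multi-stage lot sizing. The products form the node set $N$ of an acyclic network with arc set $A$. An arc $(i,j)$ means that each unit of $j$ consumes one unit of $i$. Product $i$ has a constant external demand rate $d_i\ge0$ and an aggregate demand rate $D_i=d_i+\sum_{(i,j)\in A}D_j>0$. Each order for it costs $K_i>0$, and its echelon stock costs $h_i>0$ per unit per unit time. We write $H_i=h_iD_i/2$. Production is instantaneous, shortages are forbidden, and the criterion is long-run average cost.

A policy is *nested* if, for each arc $(i,j)$, product $j$ is ordered whenever product $i$ is. It is *stationary* if each product $i$ is ordered at equal intervals $T_i$. A stationary policy is an *integer-ratio* policy if $T_i/T_j$ or $T_j/T_i$ is an integer for each arc $(i,j)$. When the base period is free, the best stationary and nested policy is described by

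$$
(P_{NS})\qquad Z_{NS}=\inf\ G(T)=\sum_{i\in N}\Big(\frac{K_i}{T_i}+H_iT_i\Big),\qquad \frac{T_i}{T_j}\in\{1,2,3,\dots\}\ \text{ for }(i,j)\in A .
$$

Let $Z^*$, $Z_N$ and $Z_I$ be the infimum of the cost over all policies, nested policies and integer-ratio policies respectively. Then $Z^*\le Z_N\le Z_{NS}$ and $Z^*\le Z_I\le Z_{NS}$.

Crowston, Wagner and Williams [1] argued that integer ratios are optimal in assembly systems with time-invariant lots, but Williams [12] showed their proof to be defective. The lasting justification for these policies came from Maxwell and Muckstadt [5] and Roundy [6, 7], who rounded convex relaxations to *power-of-two* policies. By [7], every network satisfies

$$
Z_I\le\rho\,Z^*,\qquad Z_{NS}\le\rho\,Z_N,\qquad\text{where }\rho=\frac1{\sqrt2\,\ln2}=1.020139\ldots \tag{1}
$$

This is known as the 98% bound. The second inequality also follows from Theorem 2 of Teo and Bertsimas [10] and Lemma 1(b) below.

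The constant $\rho$ cannot be improved for power-of-two policies. To see this, take many unrelated products whose ideal intervals are evenly spread on a logarithmic scale. On that example, however, an integer-ratio policy is optimal.

There are also reasons to hope that other ratios do better. For a fixed base period, Teo and Bertsimas [10] mixed intervals of the forms $2^p$ and $3\cdot2^p$, and lowered the guarantee for $(P_{NS})$ from 1.06 to 1.043. For joint replenishment with a fixed base period, they obtained stationary policies that are 95.8% effective against the dynamic optimum [11]. Segev [9] gave an approximation scheme for continuous-time joint replenishment. To our knowledge, it has remained open whether the *best* integer-ratio policy on a general network satisfies (1) with a smaller constant.

Our results are as follows.

1. We prove that both inequalities in (1) are tight. Taking suprema over all acyclic networks,
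$$\sup Z_I/Z^*=\sup Z_{NS}/Z_N=\rho$$
(Theorem 8). In the worst case, an exact solution of $(P_{NS})$ is therefore as far from the best nested policy as a power-of-two policy is. The lower bound allows all integer multipliers and uses no complexity assumption.

2. We measure how quickly the loss disappears when stationarity is relaxed. Let each product repeat a cycle of at most $k$ orders, with both the orders and the cycle lengths nested. A randomized rounding of an arbitrary nested policy shows that such policies come within a factor $1+2/\ln k$ of $Z_N$ on every network (Theorem 9).

3. We show that this rate is optimal for that class, up to a factor $O(\log\log k)$ (Theorem 10). The number of orders per cycle needed for a guarantee of $1+\varepsilon$ is thus $\exp(\varepsilon^{-1+o(1)})$.

The idea behind the first result is the following. A power-of-two policy loses the factor $\rho$ because its rounding errors are uniformly distributed. To escape this distribution, an integer-ratio policy must use odd factors. We add arcs between products of very different time scales. A dynamic policy satisfies them with a few extra orders. An integer-ratio policy is forced by them to use odd factors also on arcs whose ideal ratio is 2, where they cost more than they save elsewhere.

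Throughout, $\log$ is to base 2, $\{x\}$ is the fractional part of $x$, and $\|x\|$ is the distance from $x$ to the nearest integer.

## 2 Dynamic policies and a family of networks

In this section we record the cost of a dynamic policy and introduce the networks used for the main result.

### 2.1 The cost of a dynamic policy

Let $S_i$ be the set of order epochs of product $i$, and let $\theta_i(t)$ be the time from $t$ to its next order. Nestedness means that $S_i\subseteq S_j$ for $(i,j)\in A$. Define

$$
C(S)=\limsup_{Q\to\infty}\frac1Q\sum_{i\in N}\Big(K_i\,|S_i\cap[0,Q)|+2H_i\int_0^Q\theta_i(t)\,dt\Big).
$$

A *gap* is an interval between consecutive orders of a product. A gap of length $g$ of product $i$ contributes $K_i+H_ig^2$ to the sum. The next lemma is standard.

**Lemma 1.**

(a) *A policy with epochs $S$ costs at least $C(S)$, and this cost is attainable if $S$ is nested. In particular, a stationary policy costs at least $G(T)$.*

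(b) *$Z_N$ is the infimum of $C(S)$ over periodic nested $S$. For such $S$, the mean gap lengths $T_i$ satisfy $T_i\ge T_j$ for $(i,j)\in A$, and $G(T)\le C(S)$.*

**Proof:** (a) The echelon stock of $i$ is nonnegative and falls at rate $D_i$ between orders, so it is at least $D_i\theta_i(t)$. If $S$ is nested, choose the order quantities so that equality holds. The stock on hand of $i$ is then $d_i\theta_i+\sum_{(i,j)\in A}D_j(\theta_i-\theta_j)\ge0$, so the policy is feasible.

(b) Truncate a nested policy to $[0,Q)$, order every product at time 0, and repeat. This does not increase $\theta_i$ on $[0,Q)$, and it adds at most $\sum_iK_i/Q$ to the average ordering cost. Letting $Q\to\infty$ gives the first claim. The other two follow from $S_i\subseteq S_j$ and the Cauchy–Schwarz inequality. □

Any positive values $H_i$ can be realized by taking $d_i=1$ and $h_i=2H_i/D_i$. We therefore specify an instance by its arcs and the numbers $K_i,H_i$.

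### 2.2 The networks

Fix an integer $J\ge300$, and let $L$ be a large integer. The products are the integers

$$
u=2^{i}\prod_{\substack{3\le p\le4J\\ p\text{ prime}}}p^{\,i_p},\qquad 0\le i\le L^2,\quad 0\le i_p\le L .
$$

Let $n$ be their number and let $M=16n^2$. Set $K_u=u$ and $H_u=1/u$. On its own, product $u$ would be ordered every $u$ time units, at cost 2.

For $u>v$, there is an arc $(u,v)$ if $v$ divides $u$ or if $u\ge Mv$. An arc with $u\ge Mv$ is called *long*.

In Sections 2 and 3, the symbols $O(\cdot)$ and $o(1)$ refer to $L\to\infty$ with $J$ fixed, and are uniform over the policies considered. Note that $\log n=O(\log L)$.

**Policy A:** Order product $v$ at all multiples of $v$, and also at all multiples of every product $u\ge Mv$.

**Lemma 2.** *Policy A is nested and costs at most $2n+1/16$.*

**Proof:** Let $(u,v)$ be an arc. Whether it is a divisibility arc or a long arc, the multiples of $u$ lie in $S_v$. Every other epoch of $u$ is a multiple of some product $u'\ge Mu\ge Mv$, so it lies in $S_v$ as well.

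The order rate of $v$ is at most $1/v+n/(Mv)$. The extra orders do not increase its holding cost. Hence $v$ costs at most $2+n/M$, and the total is at most $2n+n^2/M$. □

## 3 A tight lower bound for integer-ratio policies

In this section we show that integer-ratio policies on these networks cannot cost much less than $2n\rho$. Fix the intervals $T$ of such a policy. We may assume $G(T)\le4n$. Put

$$
x_u=\log(T_u/u),\qquad \phi(x)=\tfrac12(2^x+2^{-x}),
$$

and let $E$ denote the average over all products. Then $G(T)=2n\,E\phi(x_u)$, and

$$
|x_u|<\log(4n)\quad\text{for every }u. \tag{2}
$$

By (2), $T_u>T_v$ on every long arc $(u,v)$. Hence *$T_u/T_v$ is an integer on every long arc.*

We split $\phi$ into a periodic part and a remainder. Let

$$
B(x)=\phi(\|x\|),\qquad y(x)=(|x|-\tfrac12)^+,\qquad \kappa=\ln2/\sqrt2>0.49 .
$$

The mean of $B$ over a period is $\rho$. For $|x|\le\frac12$ we have $\phi(x)=B(x)$. For $|x|\ge\frac12$,

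$$
\phi(x)-B(x)\ge\phi(|x|)-\phi(|x|-1)=\frac{\sinh(y(x)\ln2)}{\sqrt2}\ge\kappa\,y(x).
$$

Define $\psi(y)=y-\frac23(y-\frac13)^+=\min\{y,\ \frac y3+\frac29\}$, which is increasing and subadditive on $[0,\infty)$. Set

$$
\Psi=E\,\psi(y(x_u)),\qquad Y=E\,(|x_u|-\tfrac56)^+ .
$$

Then $E\,y(x_u)=\Psi+\frac23Y$, and so

$$
\frac{G(T)}{2n}\ \ge\ E\,B(x_u)+0.49\,\big(\Psi+\tfrac23Y\big). \tag{3}
$$

We will show that the second term makes up for any amount by which the first falls below $\rho$, apart from an arbitrarily small error.

### 3.1 Counting odd factors

For a positive rational $r$, let $\chi_3(r)$ be the exponent of 3 in $r$, and let $\chi_*(r)$ be the sum of the exponents of all primes that are at least 5. Exponents may be negative. Put $\chi=\chi_3+\chi_*$.

For a prime $p\le4J$, a *$p$-link* is a pair of products $u,pu$. Its *ratio* is $r=T_{pu}/T_u$. Either $r$ or $1/r$ is an integer, and

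$$
x_{pu}=x_u+\log r-\log p. \tag{4}
$$

Let $E_p$ denote the sum over all $p$-links, divided by $n$. All but $O(n/L)$ products are the smaller end of a $p$-link, and likewise for the larger end. So for a fixed bounded function $g$, both $E_p\,g(x_u)$ and $E_p\,g(x_{pu})$ equal $E\,g(x_u)+o(1)$. For any $g\ge0$, both are at most $E\,g(x_u)$. Define

$$
a_p=E_p\,\chi_3(r),\qquad b_p=E_p\,\chi_*(r),\qquad a=a_2,\qquad b=b_2 .
$$

The next lemma is the only step of the lower bound that uses the long arcs.

**Lemma 3.** *For large $L$ we have $a,b\ge0$. For every odd prime $p\le4J$,*
$$a_p\le a\log p+o(1),\qquad b_p\le b\log p+o(1).$$

**Proof:** We treat $\chi_3$; the argument for $\chi_*$ is identical. Let $f(u)=\chi_3(T_u/T_1)$. On a long arc $(u,v)$ we have $f(u)\ge f(v)$. If $v$ divides $u$, then (2) gives

$$
|f(u)-f(v)|\le|\log(T_u/T_v)|\le\log(u/v)+2\log(4n).
$$

Put $\Lambda=L^2$ and $c=f(2^\Lambda)=O(L^2)$. It follows that for every odd product $w$ and $0\le i\le\Lambda$,

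$$
f(2^iw)=O(i+L),\qquad f(2^{\Lambda-i}w)=c+O(i+L). \tag{5}
$$

The sum defining $a$ telescopes to $\frac1n\sum_w\big(f(2^\Lambda w)-f(w)\big)$. Each term is nonnegative, because $(2^\Lambda w,w)$ is a long arc for large $L$. There are $n/(\Lambda+1)$ terms, so (5) gives $a=c/L^2+o(1)$.

Now let $p$ be odd, let $w$ be an odd product not divisible by $p$, and put $s=\lceil L\log p+\log M\rceil=O(L)$. For $i\le\Lambda-s$, the pair $(2^{i+s}w,\,2^ip^Lw)$ is a long arc. For each of the $s$ remaining values of $i$, we have $f(2^ip^Lw)-f(2^iw)=O(L)$. Therefore

$$
\begin{aligned}
\sum_{i=0}^{\Lambda}\big(f(2^ip^Lw)-f(2^iw)\big)
&\le\sum_{i=0}^{\Lambda-s}\big(f(2^{i+s}w)-f(2^iw)\big)+O(L^2)\\
&=\sum_{i=0}^{s-1}\big(f(2^{\Lambda-i}w)-f(2^iw)\big)+O(L^2)\ =\ sc+O(L^2).
\end{aligned}
$$

Summing the left side over the $n/((\Lambda+1)(L+1))$ choices of $w$ gives $na_p$. Hence $a_p\le(c/L^2)\log p+o(1)$. □

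A policy that is not nested can also remove odd factors, on links with $r<1$. The term $Y$ pays for this.

**Lemma 4.** *For every odd prime $p\le4J$, the quantity $\nu_p=E_p(-\chi(r))^+$ is at most $\frac43Y$.*

**Proof:** Suppose $\chi(r)=-t$ with $t\ge1$. Then $1/r$ is an integer and $1/r\ge3^t$. By (4), $x_u-x_{pu}\ge(t+1)\log3$. Thus

$$
(|x_u|-\tfrac56)^++(|x_{pu}|-\tfrac56)^+\ge(t+1)\log3-\tfrac53\ge\tfrac32t .
$$

Applying $E_p$ gives $2Y\ge\frac32\nu_p$. □

### 3.2 What odd factors cost

From now on let $\alpha=\log(3/2)=0.5849625\ldots$

**Lemma 5.** $\Psi\ge0.0705\,a+0.267\,b-o(1)$.

**Proof:** Put $\gamma=1-\alpha$ and $\delta=2\alpha-1=0.16992\ldots$, and let

$$
\mu_3=\gamma\delta=0.07052\ldots,\qquad \mu_*=(1-\delta)(\log5-2)=0.26722\ldots
$$

We use the potential

$$
\Phi(x)=\int_0^\delta\{x+\tfrac12-\gamma-t\}\,dt .
$$

It is continuous and has period 1. Within a period it has slope $\delta$ on an interval of length $1-\delta$, and slope $\delta-1$ on the rest. So any two of its values differ by at most $\delta(1-\delta)<0.142$.

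Integrate the identity $\{s+\alpha\}-\{s\}=\mathbf 1[\{s\}<\gamma]-\gamma$ and use $2\gamma+\delta=1$. With $z=\{x+\frac12\}$, this gives

$$
\Phi(x+\alpha)-\Phi(x)=W(z)-\mu_3,\qquad W(z)=\min\{(z-\gamma)^+,\ 1-z,\ \delta\}. \tag{6}
$$

Consider a 2-link, and write $x=x_u$ and $x'=x_{2u}=x+\log r-1$. We claim that

$$
\psi\big((-x-\tfrac12)^+\big)+\psi\big((x'-\tfrac12)^+\big)\ \ge\ \Phi(x')-\Phi(x)+\mu_3\chi_3(r)+\mu_*\chi_*(r). \tag{7}
$$

*Case (1): $1/r$ is an integer, or $r$ is a power of two.* Modulo 1, we obtain $x'$ from $x$ by subtracting $\log q$ for each odd prime factor $q$ of $1/r$, counted with multiplicity. By (6), subtracting $\log3$ raises $\Phi$ by at most $\mu_3$. Any other subtraction raises it by less than $0.142<\mu_*$. So the right side of (7) is at most 0.

*Case (2): $r$ is an integer with odd part 3.* By (6), the right side of (7) equals $W(z)$. Write $x=z-\frac12+i$ with $i$ an integer. If $i\ge0$, then $x'\ge x+\alpha$ gives $x'-\frac12\ge z-\gamma$. If $i\le-1$, then $-x-\frac12\ge1-z$. In either case the left side is at least $\psi(W(z))$, which equals $W(z)$ because $\delta<\frac13$.

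*Case (3): $r$ is an integer with odd part $q\ge5$.* The two arguments of $\psi$ add up to at least $x'-x-1\ge\log q-2$. So the left side is at least $\psi(\log q-2)$.

If $q=5$, this value is $\log5-2$. Also $x'\equiv x+(\log5-2)$ modulo 1, so $\Phi(x')-\Phi(x)\le\delta(\log5-2)$. Then (7) follows from the definition of $\mu_*$.

If $q\ge7$, the value is $\frac13\log q-\frac49$. Both $\mu_3/\log3$ and $\mu_*/\log5$ are below $0.116$, so the right side of (7) is at most $0.142+0.116\log q$. Since $\log q>2.8$, (7) holds.

Now apply $E_2$ to (7). For every $x$ we have $\psi((-x-\frac12)^+)+\psi((x-\frac12)^+)=\psi(y(x))$, so the left side gives at most $\Psi$. The terms in $\Phi$ give $o(1)$. Hence $\Psi\ge\mu_3a+\mu_*b-o(1)$, and the lemma follows because $a,b\ge0$. □

### 3.3 What odd factors save

We need one numerical estimate.

**Lemma 6.** $\displaystyle\sum_{j=1}^{300}\frac1{j^2|\sin\pi j\alpha|}<3.04$.

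**Proof:** For $j=1,2,3,4$, the values $|\sin\pi j\alpha|$ exceed $0.964$, $0.508$, $0.696$ and $0.876$. These four terms total less than $1.761$.

Suppose that $\|j\alpha\|\ge\eta$ for $1\le j\le j_2$. Then the numbers $j\alpha+i$, with $0\le j\le j_2$ and $i\in\mathbb Z$, are at least $\eta$ apart, and one of them is 0. The identity $\pi^2/\sin^2\pi x=\sum_{i\in\mathbb Z}(x+i)^{-2}$ gives

$$
\sum_{j=1}^{j_2}\frac1{\sin^2\pi j\alpha}\le\frac2{\pi^2}\sum_{l\ge1}\frac1{(l\eta)^2}=\frac1{3\eta^2}.
$$

Also $\sum_{j\ge j_1}j^{-4}\le\frac13(j_1-\frac12)^{-3}$. By Cauchy–Schwarz, the terms with $j_1\le j\le j_2$ total at most $1/\big(3\eta(j_1-\frac12)^{3/2}\big)$.

The continued fraction convergents of $\alpha$ have denominators $1,2,5,12,41,53,306,\dots$ If $q<q'$ are consecutive denominators, then $\|j\alpha\|\ge\|q\alpha\|$ for $1\le j<q'$ (see [4]). This yields the following bounds.

| $j_1$ | $j_2$ | $\eta$ | bound on the sum |
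|---|---|---|---|
| 5 | 11 | $0.075<\lVert5\alpha\rVert$ | 0.466 |
| 12 | 52 | $0.0165<\lVert41\alpha\rVert$ | 0.519 |
| 53 | 300 | $0.003<\lVert53\alpha\rVert$ | 0.293 |

The total is at most $3.039$. □

**Lemma 7.** $E\,B(x_u)\ge\rho-0.0334\,a-0.122\,b-0.21\,Y-\dfrac1{40J}-o(1)$.

**Proof:** The Fourier series of $B$ is

$$
B(x)=\rho+\sum_{j\ge1}c_j\cos2\pi jx,\qquad c_j=\frac{(-1)^j\,2\kappa}{(\ln2)^2+4\pi^2j^2},\qquad |c_j|\le\frac1{40j^2}.
$$

The frequencies $j>J$ contribute at most $1/(40J)$ in absolute value. We treat the others in two groups.

*Frequencies $j\le300$.* Here we use only the 3-links. Let $B_0(x)=\rho+\sum_{j\le300}c_j\cos2\pi jx$. Since $B\ge1$, we have $B_0\ge1-1/12000$. Define

$$
F(x)=\sum_{j\le300}c_j\,\frac{\sin\big(2\pi j(x+\alpha/2)\big)}{2\sin\pi j\alpha}.
$$

Then

$$
F(x)-F(x-\alpha)=B_0(x)-\rho\ge-0.02023. \tag{8}
$$

By Lemma 6, any two values of $F$ differ by at most $3.04/40=0.076$.

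On a 3-link, (4) gives $x_{3u}\equiv(x_u-\alpha)+\log r$ modulo 1. Add $\log r$ one odd prime at a time. By (8), a factor 3 in the numerator of $r$ lowers $F$ by at most $0.02023$. Any other odd prime in the numerator, and any odd prime in the denominator, lowers it by at most $0.076$. So whether $r$ or $1/r$ is the integer,

$$
F(x_{3u})-F(x_u-\alpha)\ge-0.02023\,\chi_3(r)-0.076\,\chi_*(r)-0.152\,(-\chi(r))^+ .
$$

Apply $E_3$. By (8), the left side becomes $E\,B_0(x_u)-\rho+o(1)$. Lemmas 3 and 4 then give

$$
E\,B_0(x_u)\ge\rho-0.0321\,a-0.1205\,b-0.203\,Y-o(1). \tag{9}
$$

*Frequencies $300<j\le J$.* Let $e(x)=\exp(2\pi\sqrt{-1}\,x)$, $\zeta_j=E\,e(jx_u)$ and $\beta=a+b+2Y$. Let $p\le4J$ be an odd prime. On a $p$-link with $\chi(r)=0$, the number $\log r$ is an integer, so $e(jx_u)=e(jx_{pu})\,e(j\log p)$. By Lemmas 3 and 4, the number of other $p$-links, divided by $n$, is at most

$$
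E_p|\chi(r)|=a_p+b_p+2\nu_p\le\beta\log p+o(1).
$$

Hence

$$
|\zeta_j|\cdot|1-e(j\log p)|\le2\beta\log p+o(1). \tag{10}
$$

Since $|1-e(s+t)|\le|1-e(s)|+|1-e(t)|$, inequality (10) remains true when $p$ is replaced by any odd integer $q\le4J$.

Let $R$ be the power of two in $[2j,4j)$, and take $q=R+1\le4j$. Modulo 1, $j\log q$ equals $j\log(1+1/R)$, which lies between $1/(4\ln2)$ and $1/(2\ln2)$. On this interval $|1-e(t)|=2|\sin\pi t|\ge\frac32$. So $|\zeta_j|\le\frac43\beta\log(4j)+o(1)$, and

$$
\sum_{300<j\le J}|c_j||\zeta_j|\le\frac\beta{30}\int_{300}^\infty\frac{\log4t}{t^2}\,dt+o(1)=\frac{\log1200+1/\ln2}{9000}\,\beta+o(1).
$$

The coefficient of $\beta$ is less than $0.0013$. Together with (9), this proves the lemma. □

### 3.4 The 98% bound is tight

Combining Lemmas 5 and 7 gives the main result.

**Theorem 8.** *For every $\varepsilon>0$ there is an acyclic network on which $Z_I\ge(\rho-\varepsilon)Z_N$. Consequently, over all acyclic networks,*

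$$
\sup\frac{Z_I}{Z^*}=\sup\frac{Z_{NS}}{Z_N}=\frac1{\sqrt2\,\ln2}.
$$

**Proof:** Substitute Lemmas 5 and 7 into (3):

$$
\frac{G(T)}{2n}\ge\rho+(0.0345-0.0334)\,a+(0.130-0.122)\,b+(0.32-0.21)\,Y-\frac1{40J}-o(1).
$$

The quantities $a$, $b$ and $Y$ are nonnegative. By Lemma 1(a), every integer-ratio policy therefore costs at least $2n\big(\rho-\frac1{40J}-o(1)\big)$. By Lemma 2, $Z_N\le2n+\frac1{16}$. Choosing first $J$ and then $L$ large proves the first statement. The second follows from (1), since $Z^*\le Z_N$ and $Z_I\le Z_{NS}$. □

## 4 Cyclic policies with several orders per cycle

In this section we ask how complicated a nested policy must be in order to avoid the loss of Theorem 8.

Call a nested policy *$k$-cyclic* if there are cycle lengths $Q_i$ with two properties:

- $S_i$ has period $Q_i$, with at most $k$ orders per period.
- $Q_i/Q_j$ is an integer for every arc $(i,j)$.

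Let $Z_k$ be the infimum of the cost over these policies. Then $Z_1=Z_{NS}$, so $\sup Z_1/Z_N=\rho$.

### 4.1 A randomized rounding algorithm

The following scheme uses the random logarithmic shift of Algorithm B in [10], but applies it to order epochs instead of order intervals. Cutting the scale into randomly placed bands is in the spirit of the shifting technique of [3].

**Algorithm B:** Let $S$ be a nested policy with period $Q$ and mean gaps $T_i$. Draw $U$ uniformly from $[0,1)$ and, independently, $t_0$ uniformly from $[0,Q)$. Put $g_l=k^{l+U}$ for $l\in\mathbb Z$. Assign product $i$ to the band $l$ for which $g_l\le T_i<g_{l+1}$. For this product:

1. Take the epochs of $S_i-t_0$ that lie in $[0,g_{l+1})$.
2. Round each of them down to a multiple of $g_l$, and add the epoch 0.
3. Repeat this pattern with cycle length $Q_i=g_{l+1}$.

**Theorem 9.** *For every integer $k\ge2$, Algorithm B returns a $k$-cyclic policy with expected cost at most $(1+2/\ln k)\,C(S)$. Hence $Z_k\le(1+2/\ln k)Z_N$ on every acyclic network.*

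**Proof:** A cycle contains $k$ multiples of $g_l$, so it has at most $k$ orders.

Let $(i,j)$ be an arc, with $j$ in band $l$. By Lemma 1(b), the band of $i$ is at least $l$. If it equals $l$, both products are transformed in the same way, so nestedness is preserved. Otherwise every new epoch of $i$ is a multiple of $g_{l+1}$, and $j$ is ordered at all such multiples. In both cases $Q_i/Q_j$ is an integer.

Fix $U$, and let $i$ be in band $l$. Its expected order rate is at most $1/T_i+1/g_{l+1}$. Let $\theta_i'(t)$ be the time to its next order in the new policy. Rounding moves each epoch back by less than $g_l$, and there is an order at the end of the cycle. So for $0\le t<g_{l+1}$,

$$
\theta_i'(t)\le g_l+\theta_i(t_0+t+g_l).
$$

Averaging over $t_0$, the expected cost of $i$ increases by at most $K_i/g_{l+1}+2H_ig_l$.

As $U$ varies, each of $g_l/T_i$ and $T_i/g_{l+1}$ has mean $\int_0^1k^{-s}ds\le1/\ln k$. The total expected increase is therefore at most $2G(T)/\ln k$. Lemma 1(b) completes the proof. □

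### 4.2 Long cycles are necessary

The lower bound uses a coding by base-2 and base-3 digits that is familiar from the study of multiplication by 2 and 3 (see Rudolph [8]).

**Theorem 10.** *There is a constant $c>0$ such that, for every sufficiently large $k$, some acyclic network satisfies*

$$
Z_k\ge\Big(1+\frac c{\log k\,\log\log k}\Big)Z_N .
$$

**Proof:** Let $m=\lceil2\log k\rceil$. Take the products $u=2^{-i}3^{-j}$ with $i,j\ge0$ and *level* $i+j\le2m+1$, joined by the arcs $(u,u/2)$ and $(u,u/3)$. The *target* of product $u$ is the number $u$. Add a product $z$ with target $4^{-m}$, and arcs from $z$ to all products of levels $2m$ and $2m+1$. A product with target $\tau$ has $K=\tau$ and $H=1/\tau$. There are $n=\Theta(m^2)$ products.

Order each product at the multiples of its target, and order the last two levels also at the multiples of $4^{-m}$. This policy is nested. The extra orders cost at most $\frac32\sum_{j\ge0}(2/3)^j$, so $Z_N\le2n+\frac92$.

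Now take a $k$-cyclic policy, and write its cost as $2n+X$. It suffices to prove $X=\Omega(m/\log m)$, so we may assume $X\le m$. Let $Q$ be a common multiple of all cycle lengths, and let $t$ be a uniformly random time modulo $Q$.

A gap of length $g$ and target $\tau$ costs $2g+(g-\tau)^2/\tau$. Call the last term its *excess*. The total excess in one period is at most $QX$. In particular, $z$ costs at most $2+X$. Its holding cost is at least $4^mQ_z/k$, so for large $k$,

$$
Q_z\le k(m+2)4^{-m}\le2^{-m}/100. \tag{11}
$$

*Regular gaps.* Call a gap *good* if its length is within 5% of its target. For $u$ of level less than $2m$, call a gap of $u$ *regular* if it is good and all gaps of $u/2$, $u/3$ and $u/6$ inside it are good. Comparing lengths shows that a regular gap consists of six gaps of $u/6$. These form two gaps of $u/2$, with three each, and three gaps of $u/3$, with two each.

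A gap that is not good has excess at least $\max(g,\tau)/420$. So the length of an irregular gap of $u$ is at most an absolute constant times the excess that $u$, $u/2$, $u/3$ and $u/6$ incur inside it. Let $\pi_u$ be the probability that $t$ lies in an irregular gap of $u$. Each product is counted for at most four values of $u$, so

$$
\Pi:=\sum_u\pi_u=O(X). \tag{12}
$$

*Digits.* For an arc $(u,u/p)$, consider the gap of $u$ that contains $t$, and number the gaps of $u/p$ inside it $0,1,2,\dots$ Let $\sigma(u,p)$ be the number, modulo $p$, of the one that contains $t$. The cycle lengths in the last two levels divide $Q_z$. So for $u$ of level $2m$, the digits $\sigma(u,p)$ are functions of $t\bmod Q_z$.

Suppose that $t$ lies in a regular gap of $u$, and in the gap of $u/6$ numbered $s\in\{0,\dots,5\}$ inside it. Then

$$
\sigma(u/2,3)=s\bmod3,\quad\sigma(u/3,2)=s\bmod2,\quad\sigma(u,2)=\lfloor s/3\rfloor,\quad\sigma(u,3)=\lfloor s/2\rfloor .
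$$

By the Chinese remainder theorem, the first two digits determine the last two.

Let $R_u$ be a blank symbol if $t$ lies in a regular gap of $u$, and the pair $(\sigma(u,2),\sigma(u,3))$ otherwise. By induction from level $2m$ to level 0, the value $t\bmod Q_z$ and the variables $R_u$ determine all digits. The entropy of $R_u$ is at most $\pi_u\log(6e/\pi_u)$. By concavity,

$$
\operatorname{Ent}(\text{all digits}\mid t\bmod Q_z)\le\Pi\log(6en/\Pi). \tag{13}
$$

*A lower bound on the entropy.* Reveal the digits $\sigma(u,2)$ for $u=1,\frac12,\dots,2^{1-m}$, in this order. The gap of $u$ that contains $t$ determines all digits revealed before $\sigma(u,2)$. Condition on this gap and on $t\bmod Q_z$. Then $t$ is uniform on those points of an arithmetic progression with difference $Q_z$ that lie in the gap.

If the gap is regular, (11) shows that each of its two parts contains at least a third of these points. The conditional entropy of $\sigma(u,2)$ is then more than $\frac12$. Conditioning does not increase entropy, so by the chain rule the left side of (13) is at least $(m-\Pi)/2$.

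Thus $(m-\Pi)/2\le\Pi\log(6en/\Pi)$. Since $n=O(m^2)$, this forces $\Pi=\Omega(m/\log m)$. By (12), $X=\Omega(m/\log m)$. □

## 5 Extensions and limitations

Theorem 8 carries over to two other models in the literature.

1. *Fixed base period.* Policy A orders only at integer times. So the lower bound $\rho-\varepsilon$ also holds when all orders must be placed at multiples of the base period $T_L=1$. However the multipliers 2 and 3 of [10] are enriched, integer-ratio policies on general networks cannot have a guarantee below $\rho$ against the dynamic optimum. We do not determine the exact constant for this model.

2. *Submodular ordering costs.* Separate ordering costs are a special case of the monotone submodular costs of Federgruen, Queyranne and Zheng [2]. Their 98% bound for general networks is therefore also tight for the whole class of integer-ratio policies.

Theorem 8 compares classes of policies, and does not say that $(P_{NS})$ is hard to approximate. Its networks are large and far from trees. The theorem does not cover stationary policies that violate the integer-ratio condition. The proof of Theorem 10 uses the requirement that cycle lengths be nested. We leave open whether that requirement, or the factor $\log\log k$, can be removed.
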